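# Optimal parameter-free optimization under a minimal local noise assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a function from $n$ noisy evaluations when both its smoothness and its noise are controlled only through the cells of a partition that contain one global optimum. The law of the noise may change arbitrarily from point to point and may have infinite variance. For *every* way in which the tails of the noise can shrink along these cells, we determine the minimax simple regret up to logarithmic factors. One algorithm attains it, knowing neither the smoothness nor anything about the noise. For example, suppose that the noise has range $O(\rho^{\gamma h})$ on the optimal cell of depth $h$, where the function is within $O(\rho^h)$ of its maximum. The optimal regret is then $n^{-1/\beta}$ with
$$\beta=\max\Big\{1,\ d+(1-\gamma)_+\max\Big(1,\frac{2D}{D+2\gamma}\Big)\Big\},$$
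where $d$ is the near-optimality dimension and $D$ is the dimension of the partition. Earlier guarantees give $\beta=d+2$. When the noise is at most proportional to the suboptimality and $d=0$, the same algorithm converges exponentially fast.

**Keywords:** optimization, tree search, heteroscedastic noise, heavy tails, minimax rates

## 1 Introduction

A learner has $n$ evaluations with which to maximize $f:\mathcal X\to\mathbb R$. Evaluating $x$ returns $f(x)$ plus an independent copy of a centered variable $Z_x$. The learner then recommends a point $x(n)$. Let $x^\star$ be a global maximizer, $f^\star=f(x^\star)$, and $\Delta(x)=f^\star-f(x)$. The simple regret is $r_n=\Delta(x(n))$.

Bartlett, Gabillon and Valko (2019) handle two kinds of feedback with a single algorithm, StroquOOL.

- **Deterministic feedback.** Here $Z_x=0$. The regret is $\widetilde O(n^{-1/d})$, and it is exponentially small if $d=0$.
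- **Stochastic feedback.** Here $|Z_x|\le b$ for an unknown $b$. The regret is $\widetilde O(n^{-1/(d+2)})$.

Their smoothness assumption is local, in that it only concerns the cells containing $x^\star$. Their noise parameter $b$ is a worst case over the whole domain. Yet good solutions are often the quiet ones: a stable controller behaves predictably, and a model that fits has small residuals. We ask what can be achieved when the noise is described as locally as the smoothness.

**Prior work.** SOO (Munos, 2011), POO (Grill et al., 2015) and StroquOOL adapt to an unknown smoothness. VHCT (Li et al., 2021) uses empirical Bernstein bounds to exploit small variances, given the smoothness and the range of the noise. Lu et al. (2019) treat heavy tails, given the metric and the order of the moment. Noise that vanishes at the optimum has been analyzed for sphere-like functions (Rolet and Teytaud, 2010; Jebalia et al., 2011). Fiegel et al. (2020) prove lower bounds in the tree model, for multi-fidelity feedback. To our knowledge, the optimal rate under a local noise assumption was not known, even with all parameters given.

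The table lists the exponent $\beta$ in $r_n=\widetilde O(n^{-1/\beta})$.

| noise on the optimal cell of depth $h$ | earlier guarantee | this paper (optimal) |
|---|---|---|
| none | $d$ | $d$ |
| range $b$ | $d+2$ | $d+2$ |
| range $b\rho^{\gamma h}$, $0<\gamma<1$ | $d+2$ | $\max\{1,\,d+(1-\gamma)\max(1,\frac{2D}{D+2\gamma})\}$ |
| range $b\rho^{h}$ | $d+2$ | $\max\{1,d\}$ |
| bounded moment of order $\alpha\in(1,2)$ | $d+\frac{\alpha}{\alpha-1}$, given $\alpha$ and a metric | $d+\frac{\alpha}{\alpha-1}$, given neither |

**Existing tools.** From Bartlett et al. (2019) we take the depth-by-depth search by ranks and the final cross-validation. Running a grid of searches follows POO. We use clipped means (Lugosi and Mendelson, 2021), penalized by their spread as in Maurer and Pontil (2009). Our tournaments have growing sample sizes, as in sequential halving (Karnin et al., 2013). Hiding a mean in a rare event goes back to Bahadur and Savage (1956).

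**New challenges.** With range $\rho^{\gamma h}$, counting variances suggests the exponent $d+2(1-\gamma)$. This count misses three effects.

- *Competitors can be loud.* Most near-optimal cells may be far from $x^\star$ and carry noise of order one. Estimating their values accurately already costs the exponent $d+2$.
- *A loud point can look quiet.* A poor point may return one excellent value almost every time. Exposing such points one by one is too expensive.
- *A cell can be tested at any of its points.* The optimal cell contains points much quieter than its representative. Searching for them lowers the exponent, which is why $D$ appears.

**Main results.** We describe the noise by a sequence of tail functions, one per depth, and attach an explicit rate $R$ to each such sequence.

- Our algorithm, TranquOOL, attains $R$ up to logarithmic factors for all sequences at once (Theorem 3).
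- No algorithm does better, even if it knows the sequence and the smoothness (Theorem 4).
- The exponents in the table follow (Corollary 5).
- If the noise is small wherever the suboptimality is small, the rate can be faster than $1/n$, and even exponential (Corollary 7).

**Algorithmic contributions and originality of the proofs.** With a budget $B$, events of probability $p$ can be observed in about $Bp$ places. TranquOOL therefore deals with them *at the depth where its search has about $Bp$ cells*. For frequent events, this depth lies below the current one, and the algorithm *scouts* the descendants of each cell for a quiet point. For rare events, it lies above, and the algorithm *audits* a few relatives of each cell and charges the whole family for what it finds. The lower bound hides the optimum at the same depth, so the two bounds match.

## 2 Partition, assumptions, and noise profile

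**Partitioning.** The learner is given a hierarchical partition with root $\mathcal X$. Each cell has $K\ge2$ nonempty children and a representative point. We write $\mathcal P_h^\star$ for the cell of depth $h$ that contains $x^\star$. Our first assumption collects the conditions of Bartlett et al. (2019).

**Assumption 1.** *Let $\varepsilon_h=\nu\rho^h$ and $N_h=C\rho^{-dh}$, where $\nu>0$, $\rho\in(0,1)$, $C\ge1$ and $d\ge0$. For every $h\ge0$, we have $\Delta\le\varepsilon_h$ on $\mathcal P^\star_h$, and at most $N_h$ cells of depth $h$ satisfy $\sup f\ge f^\star-3\varepsilon_h$.*

Put $D=\log K/\log(1/\rho)$. There are $\rho^{-Dh}$ cells of depth $h$, so we take $d\le D$.

**Noise profile.** For $p\in(0,1]$, let
$$\lambda_x(p)=\sup\{\mathbb E[|Z_x|\psi]:\ 0\le\psi\le1,\ \mathbb E\psi\le p\}.$$
This is the most that an event of probability $p$ can contribute to $\mathbb E|Z_x|$. The function $\lambda_x(p)$ is nondecreasing, and $\lambda_x(p)/p$ is nonincreasing. A *profile* is a sequence $\Lambda_0\ge\Lambda_1\ge\cdots$ of functions $(0,1]\to[0,\infty)$ with these two monotonicity properties.

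**Assumption 2.** *For every $h\ge0$ and $x\in\mathcal P_h^\star$, we have $\lambda_x\le\Lambda_h$.*

At $h=0$ both assumptions concern the whole domain. Every noise with $\sup_x\mathbb E|Z_x|<\infty$ satisfies Assumption 2 with its *own profile*, $\Lambda_h=\sup_{x\in\mathcal P^\star_h}\lambda_x$. A range $b$ gives $\lambda_x(p)\le bp$. A bound $\|Z_x\|_\alpha\le b$ gives $\lambda_x(p)\le bp^{1-1/\alpha}$, by Hölder's inequality.

**The rate.** Let $M\ge1$. Call depth $h$ *blocked* if $N_h>M$, or if some integer $j\ge0$ with $K^jN_h\le M$ satisfies
$$\Lambda_{h+j}\big(K^jN_h/M\big)>K^{j/2}\varepsilon_h .$$
Let $H(M)\le\infty$ be the first blocked depth. With $\varepsilon_\infty=0$ and $\sup\emptyset=0$, define
$$S(M)=\sup_{h<H(M)}\Lambda_h(N_h/M),\qquad R(M)=\varepsilon_{H(M)}+S(M).$$
The first term of $R$ is the scale at which a budget $M$ can no longer follow the optimal cell. The second is the error that rare events can hide at shallower depths.

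## 3 Optimization with adaptation to local noise

### 3.1 The TranquOOL algorithm

The inputs are $n$, the partition, and a confidence level $\delta\in(0,1)$. Put $\ell=\lceil\log_2(8Kn/\delta)\rceil$ and $L=3200\ell^3$.

To *sample $x$ at level $m\ge4$* is to make $\lceil mL\rceil$ fresh evaluations of $x$. Let $\hat G(t)$ be the fraction of them that exceed $t$, and let $\hat v=\min(\hat G,1-\hat G)$. Define
$$t_-=\inf\{t:\hat G(t)<1-1/m\},\qquad t_+=\inf\{t:\hat G(t)\le1/m\}.$$
Let $\hat f$ be the mean of the observations after clipping them to $[t_-,t_+]$, and put
$$\hat E=\int_{t_-}^{t_+}\sqrt{\hat v(t)/m}\,dt,\qquad \hat a=\frac{t_+-t_-}{m}.$$
We call $\hat f-\hat E$ the *index* of the sample.

Let $\mathcal A$ be a set of cells of depth $h$, and let $u\ge1$. Let $k(u)\le h$ be the largest depth at which these cells have at most $u$ ancestors, a cell being its own ancestor. A *$u$-family* consists of the cells of $\mathcal A$ that share an ancestor of depth $k(u)$.

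> **Search$(B,(w_h),\chi)$.** Start with $\mathcal A_0=\{\mathcal X\}$. For $h=0,1,\dots$, while $B\ge16Kw_h$, put $m=B/w_h$ and do the following.
>
> 1. **Scouting.** Let $J=\lfloor\log_K(m/16)\rfloor$. In each cell of $\mathcal A_h$, every descendant of depth $h+J$ nominates its representative. For $j=J-1,\dots,0$, every descendant of depth $h+j$ samples the nominees of its children at level $m/K^j$ and nominates the one with the smallest $\hat E$. The nominee of the cell itself is its *probe*.
> 2. **Auditing.** For each power of two $u<w_h$ and each $u$-family, draw $4K\ell^2$ members uniformly with replacement and sample their probes at level $B/u$. Charge the largest $\hat a$ found to every member of the family.
> 3. **Opening.** Sample every probe at level $m$. The *score* of a cell is this index minus $8\chi$ times its total charge. Let $\mathcal A_{h+1}$ consist of the children of the $w_h$ cells with the highest scores, or of all cells if there are fewer.
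> 4. **Playoff.** For each power of two $u\le|\mathcal A_h|$, in decreasing order, sample the remaining probes at level $B/u$ and keep the one with the highest index in each $u$-family. Call the last remaining probe $z_h$.
>
> Stop before exceeding the allotted budget. Return the $z_h$ whose last index, taken at level $B$, is highest.
>
> **TranquOOL.** Give $n/(16\ell^4)$ evaluations to each search with $\chi\in\{0,1\}$, $B\in\{2,4,\dots,2^\ell\}$ and $w_h=2^{\omega+\lceil\tau h\rceil}$, where $\omega\in\{0,\dots,\ell\}$ and $\tau\in\{(1+1/\ell)^j/n:0\le j\le\ell^2\}$. Sample the returned points at level $\lfloor n/(16\ell^4L)\rfloor$ and output the one with the highest index.

Ties are broken arbitrarily. If the final level is below $4$, or no point is returned, the output is arbitrary. There are at most $8\ell^4$ searches, so the budget $n$ is respected.

### 3.2 Analysis of TranquOOL

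The proofs are in the appendices. For a point $x$, let $G(t)=\mathbb P(f(x)+Z_x>t)$ and $v=\min(G,1-G)$. The statistic $\hat E$ estimates
$$E_x(m)=\int\min\big\{v(t),\sqrt{v(t)/m}\big\}\,dt .$$
This functional also governs the convergence of empirical measures in transport distance (Bobkov and Ledoux, 2019).

Fix $M\ge1$ and a depth $h$ such that
$$h<H(M),\qquad n\ge c_0\ell^{12}(h+1)M, \tag{1}$$
where $c_0$ depends only on $K$. Appendix C identifies a *tuned* choice of $B$ and $(w_k)$ in the grid. The two lemmas concern this choice, on an event $\xi_\delta$ of probability at least $1-\delta$.

**Lemma 1.** *If $k\le h$ and $\mathcal P^\star_k\in\mathcal A_k$, then the probe $y$ of $\mathcal P_k^\star$ satisfies*
$$E_y(B/w_k)\le305K\Lambda_k(N_k/M)+\varepsilon_k/4.$$

**Lemma 2.** *Let $\chi=1$ and $k\le h$. If $\mathcal P^\star_k\in\mathcal A_k$ and $\varepsilon_k\ge642K\ell S(M)$, then $\mathcal P^\star_{k+1}\in\mathcal A_{k+1}$.*

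**Theorem 3 (Upper bound).** *There is a constant $c$, depending only on $K$, such that under Assumptions 1 and 2, with probability at least $1-\delta$, for all $M\ge1$,*
$$r_n\le\frac c\rho\Big(\ell\,R(M)+\nu\rho^{\,n/(c\ell^{12}M)}\Big).$$

For $M=n/\ell^{14}$, the last term is smaller than every power of $n$.

**Theorem 4 (Lower bound).** *Fix any profile, and fix $\nu$, $\rho$, $d\le D$ and $C\ge3K^{i_0}$, where $i_0=\lceil\log16/\log(1/\rho)\rceil$. For every randomized algorithm with $n$ evaluations, some instance satisfying Assumptions 1 and 2 has*
$$\mathbb P\big(r_n\ge R(16Cn)/9\big)\ge1/4 .$$

To make the rate explicit, let $\alpha\in(1,\infty]$ and $\gamma\ge0$, and put
$$q=\frac1{1-1/\alpha},\qquad \beta_0=d+(1-\gamma)_+\max\Big\{q,\ \frac{2D}{D+2\gamma}\Big\}.$$
In both corollaries, constants may depend on the parameters, $\widetilde O$ hides powers of $\ell$, and the lower bounds assume $C\ge3K^{i_0}$.

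**Corollary 5.** *Let $b>0$. Suppose that Assumption 1 holds and that $\|Z_x\|_\alpha\le b\rho^{\gamma h}$ on $\mathcal P^\star_h$ for every $h$. Then TranquOOL has*
$$r_n=\widetilde O\big(n^{-1/\max\{q,\beta_0\}}\big)$$
*with probability at least $1-\delta$. No algorithm has a better exponent on this class.*

### 3.3 Discussion for local noise

**Comparison with StroquOOL.** For $\Lambda_h(p)=bp$, Theorem 3 recovers the rates of Bartlett et al. (2019) up to logarithmic factors. In particular, if $b=d=0$ then $R(C)=0$, and the regret is exponentially small. For every $\gamma>0$, the improvement is polynomial. With bounded noise, $\gamma\ge1$ and $d\ge1$, we obtain the noiseless rate $n^{-1/d}$, although most near-optimal cells may have noise of order one.

**Comparison with counting variances.** Take a quadratic peak in the plane and the quadtree, so that $d=0$ and $D=1$. Let the noise have range $\|x-x^\star\|^{1/2}$, so that $\gamma=1/4$. StroquOOL guarantees $n^{-1/2}$, counting variances suggests $n^{-2/3}$, and TranquOOL attains $n^{-1}$. The last gain requires more than two moments: for $\alpha\le2$, the exponent does not involve $D$.

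## 4 Relative noise and exponential rates

### 4.1 Analysis for relative noise

Corollary 5 never gives a rate faster than $1/n$. The obstacle is a nearly optimal point, far from $x^\star$, with rare large errors. It disappears when the noise is controlled by the suboptimality. The searches with $\chi=0$ cover this case.

**Theorem 6.** *Suppose that Assumptions 1 and 2 and condition (1) hold, and that*
$$\lambda_x(N_h/M)\le\frac{\Delta(x)+\varepsilon_h}{2440K\ell}\qquad\text{for all }x\in\mathcal X.$$
*Then $r_n\le c\,\varepsilon_h$ with probability at least $1-\delta$, where $c$ depends only on $K$.*

**Corollary 7.** *Let $b>0$. Suppose that Assumption 1 holds and that $\|Z_x\|_\alpha\le b\Delta(x)^\gamma$ for all $x$. Each of the following holds with probability at least $1-\delta$.*

- *If $\beta_0>0$, then $r_n=\widetilde O(n^{-1/\beta_0})$. This exponent is optimal.*
- *If $\beta_0=0$, that is, if $d=0$ and $\gamma\ge1$, then $r_n=O\big(e^{-\Omega(n/\ell^{12+q})}\big)$.*

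### 4.2 Discussion

Exponential convergence therefore survives multiplicative noise of any size, even with infinite variance.

Our aim is the optimal polynomial rate. The logarithmic factors are large, and StroquOOL has smaller ones for uniformly bounded noise. Unlike StroquOOL, TranquOOL takes $\delta$ as an input, and its analysis assumes that the law at each point is constant over time. We report no experiments.

## Appendix A. What one sample reveals

Write $|\cdot|$ for Lebesgue measure on the line, and define
$$T_x(p)=\int v\,\mathbf 1\{v\le p\}\,dt,\qquad a_x(m)=\frac{|\{v>2/m\}|}{m},\qquad U_x(m)=\Delta(x)+E_x(m).$$
Both $E_x$ and $U_x$ are nonincreasing in $m$.

**Lemma 8.** *For $p\le1/2$, we have $T_x(p)\le4\lambda_x(p)$ and $|\{v>p\}|\le2\lambda_x(p)/p$.*

*Proof.* Let $Y=f(x)+Z_x$ and $t_0=\inf\{t:G(t)\le p\}$. Put $I=\int_{\{G\le p\}}G=\mathbb E(Y-t_0)_+$. Since $G(t_0)\le p$ and $f(x)-t_0\le I$,
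$$I=\mathbb E[Z_x\mathbf 1\{Y>t_0\}]+(f(x)-t_0)G(t_0)\le\lambda_x(p)+pI .$$
Hence $I\le2\lambda_x(p)$. The same argument applies to the lower tail, which proves the first claim.

If $v(t)>p$, then $\mathbb P(|Z_x|\ge|t-f(x)|)>p$. Thus $p|t-f(x)|\le\lambda_x(p)$, which proves the second claim. ∎

Put $\zeta=1/(20\ell)$. Call a sample at level $m$ *accurate* if, for all $t$,
$$\big|\sqrt{\hat G}-\sqrt G\big|\le\zeta/\sqrt m\qquad\text{and}\qquad\big|\sqrt{1-\hat G}-\sqrt{1-G}\big|\le\zeta/\sqrt m .$$

**Lemma 9.** *Accurate samples at level $m\ge4$ have the following properties.*

1. $|\hat f-f(x)|+|\hat E-E_x(m)|\le E_x(m)/(4\ell)+2T_x(2/m)$, *and* $2T_x(2/m)\le16\lambda_x(1/m)$.
2. $a_x(m)\le\hat a\le4\lambda_x(1/m)$.
3. *If $\hat E$ is no larger at $x$ than at $y$, then (2) holds with $X=E$. If the index is no smaller at $x$ than at $y$, then it holds with $X=U$:*
$$X_x(m)\le(1+1/\ell)X_y(m)+22\big(\lambda_x(1/m)+\lambda_y(1/m)\big). \tag{2}$$

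*Proof.* Accuracy gives $|\sqrt{\hat v}-\sqrt v|\le\zeta/\sqrt m$. The interval $I=[t_-,t_+)$ equals $\{\hat v>1/m\}$, so
$$\{v>2/m\}\subseteq I\subseteq\{v>1/(2m)\}.$$
Together with Lemma 8, this proves part 2.

For part 1, write $\phi=\min\{v,\sqrt{v/m}\}$. We have
$$\hat f-f(x)=\int_{t<t_-}(1-G)+\int_I(\hat G-G)-\int_{t\ge t_+}G .$$
In the first and last integrals, the integrand equals $v$ and is at most $2/m$. On $I$, we have $\phi\ge\sqrt{v/(2m)}\ge1/(2m)$, and therefore
$$|\hat G-G|\le2\zeta\sqrt{v/m}+\zeta^2/m\le3\zeta\phi.$$
Thus $|\hat f-f(x)|\le3\zeta E_x(m)+T_x(2/m)$.

On $I$, we also have
$$\big|\sqrt{\hat v/m}-\sqrt{v/m}\big|\le\zeta/m\le2\zeta\phi,\qquad 0\le\sqrt{v/m}-\phi\le v\,\mathbf 1\{v\le2/m\}.$$
Outside $I$, we have $\phi\le v\le2/m$. Thus $|\hat E-E_x(m)|\le2\zeta E_x(m)+T_x(2/m)$. Adding the two bounds and using Lemma 8 proves part 1.

By part 1, $\hat E$ estimates $X=E$, and $f^\star-(\hat f-\hat E)$ estimates $X=U$, each with error at most $X_x(m)/(4\ell)+16\lambda_x(1/m)$. Comparing the estimates at $x$ and $y$ and rearranging gives (2). ∎

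## Appendix B. The probability of the event $\xi_\delta$

In the audit of a $u$-family, call a member *missed* if $a_y(B/u)$ is strictly larger at its probe than at the probe of every drawn member. Let $\xi_\delta$ be the event that every sample is accurate and that every audit misses at most a fraction $1/(2K\ell)$ of its family.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Take $s$ independent observations and a class of sets with shatter coefficient $\mathcal S$ on $2s$ points. With probability at least $1-\delta'$, every set in the class satisfies
$$|P-\hat P|\le2\sqrt{\max(P,\hat P)\log(8\mathcal S/\delta')/s}.$$

For half-lines and $s\le n$, we have $\mathcal S\le6n$. With $\delta'=\delta/(2n)$, the logarithm is at most $2\ell$, so
$$\big|\sqrt P-\sqrt{\hat P}\big|\le\sqrt{8\ell/(mL)}=\zeta/\sqrt m.$$
This applies to each of the at most $n$ samples, conditionally on the past.

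Suppose that an audit of a family $\mathcal F$ misses too many members. Then it drew none of the $\lceil|\mathcal F|/(2K\ell)\rceil$ members with the largest $a_y(B/u)$, ties being ordered in advance. This has conditional probability at most $e^{-2\ell}$. At most $2n$ audits are started, and $2ne^{-2\ell}\le\delta/2$. A union bound gives $\mathbb P(\xi_\delta)\ge1-\delta$.

## Appendix C. The tuned search and the proofs of Lemmas 1 and 2

Assume (1), and write $S=S(M)$. Then $h\le n$ and $N_h\le M\le n$.

Let $\tau_0=d\log_2(1/\rho)$, which is at most $\log_2K$. Let $\tau$ be the smallest grid value that is at least $\tau_0$. Then $\tau\le\max\{1/n,(1+1/\ell)\tau_0\}$. Since $\tau_0h\le\ell$, we get $\tau k\le\tau_0k+1$ for $k\le h$. With $\omega=\lceil\log_2(2C)\rceil$, it follows that
$$2N_k\le w_k\le16N_k\qquad(k\le h).$$

Let $i$ be the least integer with $K^{i/2}\ge348K\ell$. Let $B$ be the power of two in $[16K^iM,32K^iM)$. Then
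$$w_k/B\le K^{-i}N_k/M\qquad(k\le h), \tag{3}$$
and in particular $B\ge16Kw_k$.

**Budget.** We have $|\mathcal A_k|\le Kw_k$. The levels of the samples in Steps 1 to 4 sum to at most $K^2\ell B$, $4K\ell^3B$, $KB$ and $2\ell B$, respectively. For the last bound, note that at most $2u$ probes enter round $u$ of the playoff. One depth therefore costs $O_K(\ell^3LB)=O_K(\ell^8M)$ evaluations. For $c_0$ large enough, $B$ is in the grid, the search completes depths $0,\dots,h$, and the final level of TranquOOL is at least $B$.

**Proof of Lemma 1.** Let $m_j=B/(w_kK^j)$. Let $y_j$ be the nominee of $\mathcal P^\star_{k+j}$, and put
$$e_j=E_{y_j}(m_j),\qquad \theta_j=\Lambda_{k+j}(1/m_j).$$
Since $m_J<16K$, Lemma 8 gives $e_J\le T_{y_J}(1/2)\le32K\theta_J$.

For $j<J$, split the integral defining $E$ according to whether $v>1/m_{j+1}$. This gives
$$E_{y_{j+1}}(m_j)\le K^{-1/2}e_{j+1}+T_{y_{j+1}}(1/m_{j+1})\le K^{-1/2}e_{j+1}+4K\theta_j .$$
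The point $y_j$ won a comparison that included $y_{j+1}$, and both lie in $\mathcal P^\star_{k+j}$. By (2),
$$e_j\le(1+1/\ell)K^{-1/2}e_{j+1}+32K\theta_j .$$
Since $J\le\ell$, iterating yields
$$e_0\le87K\sum_{j=0}^JK^{-j/2}\theta_j.$$

For $j<i$, inequality (3) gives $\theta_j\le\Lambda_k(N_k/M)$. These terms sum to at most $3.5\Lambda_k(N_k/M)$.

For $i\le j\le J$, we have $K^j\le B/(16w_k)\le K^iM/N_k$. Depth $k$ is not blocked, so
$$\theta_j\le\Lambda_{k+j-i}\big(K^{j-i}N_k/M\big)\le K^{(j-i)/2}\varepsilon_k .$$
These terms sum to at most $\ell K^{-i/2}\varepsilon_k$. The choice of $i$ completes the proof. ∎

**The family of the optimal cell.** Suppose that $k\le h$, $\mathcal P^\star_k\in\mathcal A_k$ and $u\le Kw_k$. We claim that every probe $y$ in the $u$-family of $\mathcal P_k^\star$ satisfies
$$\lambda_y(u/B)\le S. \tag{4}$$

Put $k'=k(u)$. If $k'<k$, then $\mathcal A_k$ has more than $u$ ancestors in $\mathcal A_{k'+1}$, a set of size at most $Kw_{k'}$. So $u\le Kw_{k'}$ in all cases. Since $y\in\mathcal P^\star_{k'}$, inequality (3) gives $\lambda_y(u/B)\le\Lambda_{k'}(N_{k'}/M)\le S$.

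We also have $\lambda_x(1/B)\le\Lambda_0(N_0/M)\le S$ for every $x\in\mathcal X$.

**Proof of Lemma 2.** By (4) and part 2 of Lemma 9, the total charge of $\mathcal P^\star_k$ is at most $4\ell S$. By Lemma 1 and part 1 of Lemma 9, its score is at least
$$f^\star-\varepsilon_k-2(305KS+\varepsilon_k/4)-16S-32\ell S. \tag{5}$$

Consider a cell that no audit at this depth has missed. Let $y$ be its probe and $\pi$ its total charge. The definitions give $T_y(4/m)\le T_y(2/m)+4a_y(m)$. Summing over $m=B/u$, for the powers of two $u<w_k$, we obtain
$$T_y(2w_k/B)\le T_y(2/B)+4\sum_ua_y(B/u)\le8S+4\pi .$$
The index of this cell is at most $f(y)+2T_y(2w_k/B)$. Its score is therefore at most $f(y)+16S$. If this reaches (5), then
$$\Delta(y)\le\tfrac32\varepsilon_k+642K\ell S\le3\varepsilon_k .$$

At most $N_k$ cells contain such a point. At most $\ell|\mathcal A_k|/(2K\ell)\le w_k/2$ cells are missed. Hence at most $N_k+w_k/2\le w_k$ cells, including $\mathcal P^\star_k$, have a score as high as that of $\mathcal P^\star_k$. So $\mathcal P^\star_k$ is opened. ∎

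## Appendix D. Proofs of Theorems 3 and 6

We work on $\xi_\delta$.

**Proof of Theorem 3.** Put $t=n/(c_0\ell^{12}M)$. If $t<1$ or $H(M)=0$, the claim follows from $r_n\le\nu$.

Otherwise, let $h$ be the smallest of three numbers: $\lfloor t\rfloor-1$, $H(M)-1$, and the first depth $k$ with $\varepsilon_k<642K\ell S$. Then (1) holds, and
$$\varepsilon_h\le\rho^{-1}\big(\nu\rho^{t/2}+\varepsilon_{H(M)}\big)+642K\ell S. \tag{6}$$

Consider the tuned search with $\chi=1$. Lemma 2 and induction give $\mathcal P_h^\star\in\mathcal A_h$. Let $y$ be its probe. The playoff starts at a level of at least $B/(Kw_h)$, and $E_y(m/K)\le\sqrt K E_y(m)$ for every $m$. By Lemma 1, at that level we have
$$U_y\le\varepsilon_h+\sqrt K(305KS+\varepsilon_h/4).$$

Follow the surviving probe in the family of $\mathcal P_h^\star$. Families merge as $u$ decreases, so each survivor takes part in the next comparison. By (2) and (4), each round multiplies $U$ by at most $1+1/\ell$ and adds at most $44S$. Raising the level cannot increase $U$. There are at most $\ell$ rounds, so
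$$U_{z_h}(B)=O_K(\varepsilon_h+\ell S).$$

Two comparisons remain, one across depths and one across searches. Both use a level of at least $B$, at which every point has $\lambda_x(1/m)\le S$. Two more applications of (2) give $r_n=O_K(\varepsilon_h+\ell S)$. Inequality (6) completes the proof. ∎

**Proof of Theorem 6.** Put $\kappa=1/(2440K\ell)$, and use the tuned search with $\chi=0$. Replace $\Lambda$ by the instance's own profile, which blocks no additional depth. Then $\Lambda_k(N_k/M)\le2\kappa\varepsilon_k$ for $k\le h$. By (3), every level $m$ in Steps 3 and 4 at these depths is at least $M/N_h$, and so is the final level. At such levels,
$$\lambda_x(1/m)\le\kappa(\Delta(x)+\varepsilon_h)\qquad\text{for all }x.$$

Suppose that $\mathcal P_k^\star\in\mathcal A_k$. By Lemma 1, its probe has $E\le\varepsilon_k/2$, so its score is at least $f^\star-(2+32\kappa)\varepsilon_k$. A cell with probe $x$ has a score of at most
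$$f^\star-\Delta(x)+16\kappa(\Delta(x)+\varepsilon_k).$$
It can match the optimal cell only if $\Delta(x)\le3\varepsilon_k$. At most $N_k\le w_k$ cells do so. By induction, $\mathcal P^\star_h\in\mathcal A_h$.

In the playoff at depth $h$ and in the last two comparisons, (2) implies
$$U_x(m)+\varepsilon_h\le(1+2/\ell)\big(U_y(m)+\varepsilon_h\big).$$
There are at most $\ell+2$ such comparisons, and the initial value is $O_K(\varepsilon_h)$. Hence $r_n=O_K(\varepsilon_h)$. ∎

## Appendix E. Proof of Theorem 4

Put $M=16Cn$, and assume $R(M)>0$. We force a regret of $\eta$ in each of three cases.

- **(a)** $h=H(M)<\infty$ and $N_h>M$. Take $j=0$ and $\eta=\varepsilon_h/4$.
- **(b)** $h=H(M)<\infty$ and $N_h\le M$. Take a $j$ that blocks $h$, and $\eta=\varepsilon_h/4$.
- **(c)** $h<H(M)$. Take $j=0$ and $\eta=\Lambda_h(N_h/M)/4$.

At least one such choice has $\eta\ge R(M)/9$. In all cases $\eta\le\varepsilon_h/4$.

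**The functions.** Let $V_k=\min\{K^k,\lceil2\rho^{-dk}\rceil\}$. Since $V_k\le V_{k+1}\le KV_k$, there is a subtree with $V_k$ cells at each depth $k\le h+1$ and all its leaves at depth $h+1$. Its number of leaves is $V\ge\max\{2,N_h/C\}$.

Mark one point in each of the $VK^j$ descendants of these leaves at depth $h+j+1$. For a marked point $z$, let $A_z$ be its cell of depth $h+1$ and $Q_z$ its cell of depth $h+j+1$. Let $k(x,z)\le\infty$ be the largest depth at which $x$ and $z$ share a cell. Define
$$f_0(x)=-\tfrac12\min_z\varepsilon_{k(x,z)},\qquad g_z(x)=\mathbf 1\{x\notin Q_z\}\min\{\eta,\tfrac12\varepsilon_{k(x,z)}\},\qquad f_z=f_0-g_z .$$
The function $f_z$ attains its maximum, $0$, at $z$. It is at least $-\varepsilon_k$ on the cell of depth $k$ containing $z$. Outside $A_z$ we have $g_z=\eta$, so every point there has regret at least $\eta$.

A cell of depth $k$ with $\sup f_z\ge-3\varepsilon_k$ contains a point $x$ with $f_z(x)>-4\varepsilon_k$. Since $\rho^{i_0}\le1/16$, its ancestor of depth $(k-i_0)_+$ contains a marked point. If $j=0$ or $k\le h+i_0$, there are at most $3K^{i_0}\rho^{-dk}$ such cells.

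Otherwise, $\eta=\varepsilon_h/4\ge4\varepsilon_k>g_z(x)$. Then $\frac12\varepsilon_{k(x,z)}<4\varepsilon_k$. This follows from the definition of $g_z$ if $x\notin Q_z$, and from that of $f_0$ if $x\in Q_z$. So $k(x,z)\ge k-i_0$, which leaves at most $K^{i_0}$ cells. Assumption 1 therefore holds.

**Case (a).** Use noiseless evaluations, and run the algorithm on $f_0-\eta$. For a uniformly random marked point $z$, it queries $A_z$ with probability at most $n/V\le1/16$. It recommends a point of $A_z$ with probability at most $1/2$. If it does neither, it behaves identically on $f_z$ and has regret at least $\eta$.

**The noise in cases (b) and (c).** Put
$$p=K^jN_h/M\le1,\qquad s=\frac{\Lambda_{h+j}(p)}{2p}.$$
Then $\eta\le sp/(2K^{j/2})$. For $g\in[0,\eta]$, let $W_g$ take the values $s$, $-s$ and $0$ with probabilities
$$\frac p2-\frac g{2s},\qquad\frac p2+\frac g{2s},\qquad1-p.$$
Its mean is $-g$. In instance $z$, an evaluation at $x\notin Q_z$ returns $f_0(x)+W_{g_z(x)}$. An evaluation at $x\in Q_z$ returns $f_0(x)$ exactly.

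For all $x$ and all $p'\in(0,1]$,
$$\lambda_x(p')\le s\min(p,p')+\eta p'\le2s\min(p,p')\le\Lambda_{h+j}(p').$$
The optimal cells deeper than $h+j$ are noiseless. So Assumption 2 holds.

**Indistinguishability.** Consider three laws of the interaction.

- $\mathbb P_z$ is its law in instance $z$.
- Under $\mathbb P_z'$, the response is $f_0(x)+W_{g_z(x)}$ at every point, including those of $Q_z$.
- Under $\mathbb P_0$, the response is $f_0(x)+W_\eta$ at every point.

The last two experiments differ only on $A_z$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$\mathrm{KL}(W_\eta\Vert W_g)\le\frac{2\eta^2}{s^2p}\le\frac{p}{2K^j}.$$
By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_z')$ over $z$ is at most $np/(2VK^j)\le1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

Let $F_z$ be the event that $x(n)\notin A_z$ and that every evaluation at a point $x\in Q_z$ returns $f_0(x)$. The average of $\mathbb P_0(F_z)$ is at least
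$$1-\frac1V-\frac{np}{VK^j}\ge\frac7{16}.$$
Given the internal randomness of the algorithm, every history in $F_z$ is at least as likely under $\mathbb P_z$ as under $\mathbb P_z'$. Hence some $z$ has $\mathbb P_z(F_z)\ge7/16-1/8>1/4$. On $F_z$ the regret is at least $\eta$. ∎

## Appendix F. Proofs of Corollaries 5 and 7

**Corollary 5.** Take $\Lambda_h(p)=b\rho^{\gamma h}p^{1/q}$, and put $m=M/N_h$. Then
$$K^{-j/2}\Lambda_{h+j}(K^j/m)=b\rho^{\gamma h}m^{-1/q}\,(K^j)^{1/q-1/2-\gamma/D}.$$
This is monotone in $j$. Up to constants, its maximum over $1\le K^j\le m$ is
$$\rho^{\gamma h}\max\big\{m^{-1/q},\ m^{-1/2-\gamma/D}\big\}.$$
Depth $h$ is therefore unblocked for $M\ge c'\rho^{-\beta_0h}$ and blocked for $M\le\rho^{-\beta_0h}/c'$, for some constant $c'$. Thus $\varepsilon_{H(M)}\asymp M^{-1/\beta_0}$ if $\beta_0>0$, and $H(M)=\infty$ for large $M$ if $\beta_0=0$.

The sequence $\Lambda_h(N_h/M)$ is geometric in $h$. Its first term is of order $M^{-1/q}$, and its term of index $h<H(M)$ is at most $\varepsilon_h$. It follows that
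$$R(M)\asymp M^{-1/\max\{q,\beta_0\}}.$$
The upper bound is now Theorem 3 with $M=n/\ell^{14}$. The lower bound is Theorem 4, because its noisy instances also satisfy the moment condition:
$$\|Z_x\|_\alpha\le sp^{1/\alpha}+\eta\le2sp^{1/\alpha}=b\rho^{\gamma(h+j)}. \tag{7}$$
∎

**Corollary 7.** By Assumption 1, the preceding profile is valid with $b\nu^\gamma$ in place of $b$. Moreover,
$$\lambda_x(p)\le bp^{1/q}\max\{\varepsilon_h^{\gamma-1},\nu^{\gamma-1}\}\,(\Delta(x)+\varepsilon_h).$$
Take $M=c'\ell^q\rho^{-\beta_0h}$ with $c'$ large. Then $h<H(M)$, and the noise condition of Theorem 6 holds. So $r_n\le c\varepsilon_h$ whenever
$$n\ge c_0c'\ell^{12+q}(h+1)\rho^{-\beta_0h}.$$
Choosing the largest such $h$ gives both upper bounds.

For the lower bound, use cases (a) and (b) of Appendix E, with $b(\nu/4)^\gamma$ in place of $b$. Every noisy point of these instances has $\Delta(x)\ge\varepsilon_{h+j}/4$, so (7) gives $\|Z_x\|_\alpha\le b\Delta(x)^\gamma$. The regret they force is $\varepsilon_{H(16Cn)}/4\asymp n^{-1/\beta_0}$. ∎
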